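# Counting the Vertices of Interval-Based Probability Trees

Claude

*Autonomous unpublished manuscript*

Trees with probability intervals on their branches and states on their leaves, called pcc-trees, give a compact description of sets of probability distributions. Ha, Doan, Vu and Haddawy proved that every such set is a polytope, and announced the bound $O((2e^{1/e})^n)$ on its number of vertices when the tree has $n$ nodes. We study how large this number can be. For every fixed number $d\ge4$ of states, we prove that the maximum is $n^{(1/2+o(1))\log_\gamma n}$, where $\gamma>1$ solves $\gamma^{-\lfloor (d-2)/2\rfloor}+\gamma^{-\lceil (d-2)/2\rceil}=1$. For three states the maximum is $\Theta(n^2)$. For $n$ or more states we give an exact formula, whose growth rate is $218790^{1/17}\approx2.0612$. We apply these results to vertex listing and evidential updating over a fixed sample space.

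Keywords: Imprecise probabilities, probability intervals, cc-operator, vertices of polytopes.

## 1. INTRODUCTION

A convex set of probability distributions can be stored in several ways, and the best choice depends on the task. A tree of probability intervals is convenient for projecting plans and bounding expected utilities [8,3]. A list of vertices is convenient for conditioning on evidence. To use both representations, one needs to know how long the list belonging to a given tree can be.

Ha, Doan, Vu and Haddawy [8] introduced the *cc-operator*, which forms convex combinations with interval coefficients, and the *pcc-trees* obtained by nesting it. Their Theorem 6.1 shows that the operator preserves polytopes, so a pcc-tree has finitely many vertices. For trees with $n$ nodes they derive the recursive bound $v(n+1)\le n!\,v(n)^n$. They also state, without proof, the bound $O((2e^{1/e})^n)$, whose base is about $2.889$.

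In this paper we replace finiteness by matching upper and lower estimates. Let $v(n,d)$ be the largest number of vertices of a pcc-tree with at most $n$ nodes over $d$ states. Our main result is that, for every fixed $d\ge4$,

$$\ln v(n,d)=\frac{\ln^2 n}{2\ln\gamma_d}+O(\ln^{3/2}n).$$

Here $\gamma_d$ is an explicit algebraic number: $\gamma_4=2$, $\gamma_5$ is the golden ratio, and $\gamma_6=\sqrt2$. We also show that $v(n,3)=\Theta(n^2)$, and we compute $v(n,d)$ exactly for $d\ge n$.

Sharp vertex counts are known for models without nesting. For one vector of probability intervals, see O'Neil [11], Tessem [14], de Campos, Huete and Moral [2], and Škulj [12]. Wallner [15] showed that the maximum for coherent lower probabilities is $d!$. Minkowski sums have polynomially many vertices in fixed dimension [6], and planar formulas made of Minkowski sums and convex hulls have linearly many [9]. Growth of order $n^{\Theta(\log n)}$ is known for parametric shortest paths [7,1], and the lower bound carries over to Markov decision processes [4]. Those constructions use graphs in which many paths meet. For pcc-trees over a fixed sample space, we know of no earlier subexponential upper bound or superpolynomial lower bound.

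Section 2 collects the facts we need about cc-trees. Section 3 states the main theorem and proves its lower bound, and Section 4 proves its upper bound. Section 5 treats three states and large sample spaces. Section 6 draws consequences for evidential updating.

## 2. CC-TREES AND THEIR EVALUATION

We identify the states $s_1,\dots,s_d$ with the vertices of the probability simplex. For closed intervals $\Lambda_1,\dots,\Lambda_m\subseteq[0,1]$, let

$$Q(\vec\Lambda)=\Big\{\vec\lambda:\ \lambda_i\in\Lambda_i,\ \sum_i\lambda_i=1\Big\}.$$

We always assume that this set is nonempty.

**Definition 2.1** ([8]). The *cc-operator* sends sets $w_1,\dots,w_m$ to the set of all points $\sum_i\lambda_ix_i$ with $\vec\lambda\in Q(\vec\Lambda)$ and $x_i\in w_i$. A *cc-tree* $T$ is a rooted tree with an interval on each branch and, in this paper, a single point on each leaf. Applying the operator at every internal node produces a set $K(T)$ at the root. The tree is a *pcc-tree* if each leaf carries a state. Several leaves may carry the same state.

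The set $K(T)$ is a polytope [8, Theorem 6.1], and we write $v(T)$ for its number of vertices. We identify a node $a$ with the subtree below it, and write $|a|$ for its number of leaves. A child is *free* if the interval on its branch contains more than one point.

**Fact 1** ([14,8]). Fix an order of the free children of a node. Start every coefficient at its lower endpoint. Then raise the free ones in this order, each as far as possible, until the sum is $1$. These *greedy coefficients* maximize $\sum_i\lambda_ih_i$ over $Q(\vec\Lambda)$ whenever the numbers $h_i$ of the free children are nonincreasing in the order. At most one greedy coefficient is not an endpoint of its interval.

**Fact 2.** Fix a linear functional, and let $h_a$ be its maximum over $K(a)$. If $a$ has children $a_1,\dots,a_m$, then

$$h_a=\max_{\vec\lambda\in Q(\vec\Lambda)}\sum_i\lambda_ih_{a_i}.\tag{1}$$

Consequently each vertex of $K(T)$ arises by selecting a vertex of $Q(\vec\Lambda)$ at every internal node.

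**Fact 3.** A sufficiently small perturbation of the leaf points does not decrease $v(T)$. Indeed, $K(T)$ varies continuously in the Hausdorff metric. Each vertex is the only maximizer of some functional, so a vertex of the perturbed polytope that maximizes this functional lies near it.

## 3. PCC-TREES OVER A FIXED SAMPLE SPACE

In this section and the next, we fix $d\ge4$ and put

$$r=d-2,\qquad \mu=\lfloor r/2\rfloor,\qquad \nu=\lceil r/2\rceil .$$

Let $\gamma=\gamma_d$ be the unique number greater than $1$ with $\gamma^{-\mu}+\gamma^{-\nu}=1$.

**Theorem 3.1.** For every fixed $d\ge4$, as $n\to\infty$,

$$\frac{\ln^2n}{2\ln\gamma}-O(\ln n\,\ln\ln n)\ \le\ \ln v(n,d)\ \le\ \frac{\ln^2n}{2\ln\gamma}+O(\ln^{3/2}n).$$

The upper bound holds for every cc-tree in $\mathbb R^{d-1}$ with at most $n$ leaves. The implied constants depend only on $d$.

For even $d$, the theorem reads $v(n,d)=n^{((d-2)/4+o(1))\log_2n}$.

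We prove the lower bound first. Its starting point is the familiar idea that composing sawtooth maps multiplies the number of linear pieces [10,13]. Formula (1) yields only convex monotone functions, so we obtain each sawtooth as the difference between two trees.

### 3.1. FOLDING TWO TREES

For $x\in\mathbb R^r$, define the utility vector $u(x)=(x_1,\dots,x_r,0,1)$. For a pcc-tree $T$, let

$$f_T(x)=\max_{P\in K(T)}\langle P,u(x)\rangle .$$

The leaf $s_i$ gives the function $x_i$ for $i\le r$. A three-node tree mixing $s_{r+1}$ and $s_{r+2}$ gives any constant $\tau\in[0,1]$.

Take trees $T_1,T_2$, *thresholds* $\tau_j\in[0,1]$, and positive numbers $\omega_j$ with sum $1$. Form a new root with the following children: $T_2$ with interval $[\frac12,\frac12]$, $T_1$ with interval $[0,\frac12]$, and each constant $\tau_j$ with interval $[0,\omega_j/2]$. The coefficients of the constants can be chosen independently, since $T_1$ takes whatever mass remains. The new tree therefore has the function

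$$\frac12f_{T_2}+\frac12\sum_j\omega_j\max(f_{T_1},\tau_j).\tag{2}$$

Only one copy of $T_1$ is used, however many thresholds there are.

**Definition 3.2.** Pcc-trees $T_1,\dots,T_r$ form an *$L$-fold cover* if there is a nonempty open set $G\subseteq(0,1)^r$ each of whose points has at least $L$ preimages under $F=(f_{T_1},\dots,f_{T_r})$.

**Lemma 3.3.** Let $T_1,\dots,T_r$ be an $L$-fold cover. Let $T$ join these trees under a new root, with all intervals equal to $[1/r,1/r]$. Then $v(T)\ge L$.

*Proof.* For each vertex $P$ of $K(T)$, let $R_P$ be the polyhedron on which $f_T(x)=\langle P,u(x)\rangle$. These polyhedra cover $\mathbb R^r$. A sum of convex functions is affine on a convex set only if every summand is, so $F$ is affine on each $R_P$.

Remove from $G$ the images of the boundaries of all the $R_P$, and the images of those $R_P$ on which $F$ is not injective. The removed set has measure zero. Any remaining point has $L$ preimages, which lie in the interiors of $L$ different polyhedra $R_P$. □

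**Lemma 3.4.** Let $T_1,\dots,T_r$ be an $L$-fold cover in which $T_1,T_2$ have $n_1,n_2$ nodes, and let $m\ge1$ be an integer. Then $T_1,T_2$ can be replaced by two trees, each with at most $n_1+n_2+3m+4$ nodes, so that the result is a $2mL$-fold cover.

*Proof.* Choose $\alpha_1,\alpha_2$, a number $\sigma>0$, and a nonempty open set $G''\subseteq\mathbb R^{r-2}$ such that

$$[\alpha_1-2\sigma,\alpha_1+2\sigma]\times[\alpha_2-2\sigma,\alpha_2+2\sigma]\times G''\subseteq G.$$

Put $t_j=\alpha_1+j\sigma/m$, and define

$$\Phi(y)=\frac1m\sum_{j=1}^m\max\Big(y,\frac{t_{j-1}+t_j}2\Big),\qquad
\Psi(y)=\frac1m\sum_{j=1}^m\frac{\max(y,t_{j-1})+\max(y,t_j)}2 .$$

Both functions map $[t_0,t_m]$ into itself. On each $[t_{j-1},t_j]$, the difference $\Psi-\Phi$ rises linearly from $0$ to $\sigma/(4m^2)$ and then falls linearly to $0$.

By (2), there are trees with the functions $\frac12(\Phi(f_{T_1})+f_{T_2})$ and $\frac12(\Psi(f_{T_1})+f_{T_2})$. Each uses at most $m+1$ thresholds, which gives the stated size. Let $G'$ be the nonempty open set of points $(o_1,o_2,o'')$ with

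$$|2o_1-\alpha_1-\alpha_2|<\sigma,\qquad 0<2(o_2-o_1)<\frac{\sigma}{4m^2},\qquad o''\in G''.$$

For such a point, the equation $\Psi(y)-\Phi(y)=2(o_2-o_1)$ has $2m$ solutions in $(t_0,t_m)$. For each solution, $z=2o_1-\Phi(y)$ lies within $2\sigma$ of $\alpha_2$. This gives $2m$ distinct points $(y,z,o'')$ of $G$. Each has at least $L$ preimages under the old map, and the new map sends all of these preimages to $(o_1,o_2,o'')$. Finally, $o_1$ and $o_2$ are averages of numbers in $(0,1)$, so $G'\subseteq(0,1)^r$. □

### 3.2. SCHEDULING THE FOLDS

We always fold the two oldest trees.

**Example 3.5.** Let $d=5$, and count only the leaves $s_1,s_2,s_3$. The sizes of the three trees evolve as $(1,1,1)$, $(1,2,2)$, $(2,3,3)$, $(3,5,5)$, $(5,8,8)$. This explains the golden ratio in Theorem 3.1.

*Proof of the lower bound in Theorem 3.1.* The leaves $T_i=s_i$, $i\le r$, form a $1$-fold cover. At step $k\ge1$, apply Lemma 3.4 to $T_{2k-1},T_{2k}$ with $m_k=\lceil\gamma^k/k^2\rceil$. Call the new trees $T_{2k+r-1},T_{2k+r}$.

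Let $S_k$ be the larger of their numbers of nodes, and put $S_k=1$ for $k\le0$. The tree $T_j$ is created at step $\lceil(j-r)/2\rceil$, so

$$S_k\le S_{k-\nu}+S_{k-\mu}+3m_k+4 .$$

Let $b_k=\max_{-\nu<j\le k}S_j\gamma^{-j}$. Since $\gamma^{-\mu}+\gamma^{-\nu}=1$, we have $b_k\le b_{k-1}+(3m_k+4)\gamma^{-k}$. These increments have a finite sum, and hence $S_k=O(\gamma^k)$.

We can thus make $k=\ln n/\ln\gamma-O(1)$ steps and apply Lemma 3.3 without exceeding $n$ nodes. The resulting tree has at least $L=\prod_{j\le k}2m_j$ vertices, and

$$\ln L\ge\frac{k^2}2\ln\gamma-2k\ln k=\frac{\ln^2n}{2\ln\gamma}-O(\ln n\,\ln\ln n).\qquad\square$$

## 4. THE MATCHING UPPER BOUND

A fold replaces two trees by two trees of roughly their combined size. The upper bound reverses this process for arbitrary trees. We count the solutions of $r$ equations between trees, and we repeatedly discard the largest equation and split another one in two. Splitting an instance to obtain a quasi-polynomial recurrence goes back to Gusfield [7]. Here convexity allows us to discard an equation at the cost of only a factor $2$, which leads to the exact leading constant.

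### 4.1. SYSTEMS OF TREE EQUATIONS

A *formula* is a rooted tree with intervals on its branches and affine functions on $\mathbb R^r$ at its leaves. In this section the intervals may be any compact subintervals of $[0,\infty)$, provided each $Q(\vec\Lambda)$ is nonempty. Rule (1) gives every node $a$ a convex function $h_a$.

A *pair* $(a,b)$ consists of two free siblings, named once and for all so that $|a|\ge|b|$. The pair is *tied* at $x$ if $h_a(x)=h_b(x)$.

**Definition 4.1.** An *equation* $\{A,B\}$ consists of two formulas and stands for the condition $h_A=h_B$. A *system of rank $k$*, where $0\le k\le r$, consists of $k$ equations and at most one further *spare* formula. All these formulas have separate leaves. A *pattern* $\pi$ of the system orders the free children of each of its nodes.

Using the greedy coefficients of $\pi$ at every node gives affine functions $h_a^\pi$. The *equation forms* of $\pi$ are the $k$ functions $h_A^\pi-h_B^\pi$. Its *gap forms* are the functions $h_a^\pi-h_{a'}^\pi$, where $a'$ immediately follows $a$ in one of the orders.

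By Fact 1 and induction from the leaves, $h_a=h_a^\pi$ for all nodes wherever all gap forms are nonnegative. Let $C_\pi$ be the open polyhedron on which all gap forms are positive. The same induction shows that $C_\pi$ consists of exactly the points at which the values $h_a$ strictly decrease along every order of $\pi$.

**Definition 4.2.** A pattern $\pi$ is *realized* if its equation forms have linearly independent gradients and a common zero in $C_\pi$. For a system $\Sigma$, let $N(\Sigma)$ be the largest number of realized patterns over all choices of the leaf functions. The trees and intervals are kept fixed.

In rank $r$, realized patterns correspond bijectively to *regular solutions*. These are the solutions at which no pair is tied and the $r$ functions $h_A-h_B$ have independent gradients. In particular, deleting the spare formula from a system of rank $r$ does not decrease $N$.

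**Fact 4.** The maximum $N(\Sigma)$ is attained by leaf functions with the following property. Among the equation forms and gap forms of any one pattern, any $r$ or fewer have independent gradients, and no $r+1$ have a common zero.

To see this, fix a pattern and extend its orders to all children. Since coefficients sum to $1$, the values of the children of a node correspond bijectively to their greedy mean together with their consecutive differences. Working down from the roots, we can therefore prescribe all the forms arbitrarily by choosing the leaf functions. Hence the property holds outside a proper algebraic set of choices. There are finitely many patterns, and realized patterns remain realized under small perturbations, so the claim follows.

### 4.2. THREE REDUCTIONS

For a pair $p=(a,b)$ of $\Sigma$, define a system $\Sigma/p$ as follows. Delete the subtree $a$, and replace the interval $\Lambda_b$ on the branch to $b$ by $\Lambda_a+\Lambda_b$. Then add the equation $\{a,b\}$, using fresh copies of both subtrees. Wherever $p$ is tied, the deletion does not change the value of any surviving node.

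**Lemma 4.3.** If $\Sigma$ has rank $k<r$, then $N(\Sigma)\le1+2\sum_pN(\Sigma/p)$, where $p$ ranges over the pairs of $\Sigma$.

*Proof.* If there are no pairs, there is only one pattern. Otherwise choose leaf functions as in Fact 4, and use the same functions in each $\Sigma/p$.

Let $\pi$ be realized, and let $H$ be the flat on which its equation forms vanish. Every gap form is nonconstant on $H$, and no two vanish on the same hyperplane of $H$. Therefore $C_\pi\cap H$ has a boundary point $x$ in $H$ at which exactly one gap form $g$ vanishes. Exactly one pair $p=(a,b)$ is tied at $x$. Thus $x$ solves $\Sigma/p$ and lies in $C_{\pi'}$ for some pattern $\pi'$ of $\Sigma/p$.

We check that $\pi'$ is realized. Its new equation form is $\pm g$. Each of its other equation forms agrees with the corresponding form of $\pi$ on the hyperplane $g=0$ near $x$. The two forms therefore differ by a multiple of $g$, and Fact 4 shows that the $k+1$ gradients are independent.

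Since $a$ and $b$ are consecutive in $\pi$, we can recover $\pi$ from $p$, $\pi'$, and the relative order of $a$ and $b$. □

**Lemma 4.4.** Let $\Sigma$ have rank $r$ and no spare formula, and let $\{A,B\}$ be one of its equations. Let $\Sigma'$ consist of the other equations and the spare formula $B$. Then $N(\Sigma)\le2N(\Sigma')$.

*Proof.* Each regular solution of $\Sigma$ lies in $C_{\pi'}$ for a realized pattern $\pi'$ of $\Sigma'$. The solutions of $\Sigma'$ in $C_{\pi'}$ form an open interval of a line. On this interval $h_B$ is affine, so $h_A-h_B$ is convex. At a regular solution of $\Sigma$, this function vanishes and has nonzero derivative. A convex function has at most two such zeros. □

The passage to $\Sigma/p$ duplicates $b$, so we want $b$ to be small. Fix an integer $\kappa\ge2$ and a number $J\ge1$, both specified below. The *weight* of an equation $\{A,B\}$ is

$$w=\min\big(|A|+\kappa|B|,\ |B|+\kappa|A|\big).$$

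If $|A|\ge|B|$, then $w=|A|+\kappa|B|$. An equation of weight $w$ has at most $w$ leaves. We call it *thin* if each of its pairs $(a,b)$ satisfies $|b|<w/J$.

**Lemma 4.5.** Let $\Sigma$ have rank $r$ and no spare formula. By changing intervals only, we can obtain a system $\Sigma^*$ of thin equations with $N(\Sigma)\le9^{rJ}N(\Sigma^*)$.

*Proof.* In an equation of weight $w$, call a node *big* if it has at least $w/J$ leaves. The big nodes form a forest with at most $J$ lowest members. Hence at most $2J$ big nodes have a big sibling. For each of these nodes, either keep the interval on its branch or shrink it to one of its endpoints. Over the whole system there are at most $9^{rJ}$ such modifications.

Let $x$ be a regular solution of $\Sigma$. Among the intervals under consideration, shrink each one whose greedy coefficient at $x$ is an endpoint to that endpoint. By Fact 1, no two big siblings remain free, so all equations become thin. Near $x$ the greedy coefficients are still feasible, and hence still optimal. Thus no node changes its function near $x$, and $x$ is a regular solution of the modified system.

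Every regular solution is accounted for by one of the thin modifications. Take $\Sigma^*$ to be the one with the largest $N$. □

### 4.3. A POTENTIAL FUNCTION

Put

$$\theta=\gamma^{\nu-\mu}\ge1,\qquad W=\nu+\theta\mu,\qquad c=\frac1{2W\ln\gamma}.$$

On the segment $t_1+t_2=1$, the product $t_1^\theta t_2$ is largest when $t_1/t_2=\theta$, that is, at $(\gamma^{-\mu},\gamma^{-\nu})$. Hence

$$t_1^\theta t_2\le\gamma^{-W}(t_1+t_2)^{1+\theta}\qquad(t_1,t_2>0).\tag{3}$$

Choose the integer $\kappa$ so that $c\ln(\kappa/2)\ge4$. Let $\beta\ge1$ be a constant, to be chosen large in terms of $r$. Set

$$J=\sqrt{\ln n},\qquad \varepsilon=\kappa/J,\qquad \ell(w)=\beta J+\ln w .$$

We take $n$ so large that

$$J\ge1,\qquad c\beta J\ge1,\qquad \varepsilon\le\frac1{2\kappa},\qquad 3c\theta\varepsilon\le1,\qquad \ell(\kappa n)\le2J^2.\tag{4}$$

For $w_1,\dots,w_r\ge1$, let $M(w_1,\dots,w_r)$ be the maximum of $\sum\min(\ell(w_i),\ell(w_j))^2$ over all families of $\mu$ disjoint couples $\{i,j\}$ of indices. Define the symmetric function

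$$U(w_1,\dots,w_r)=c\Big(\sum_i\ell(w_i)^2+(\theta-1)M(w_1,\dots,w_r)\Big).$$

The second term vanishes when $r$ is even. Note that $U(w,\dots,w)=cW\ell(w)^2$.

**Lemma 4.6.**

(a) Lowering one argument from $z$ to $y\ge1$ decreases $U$ by at least $c(\ell(z)^2-\ell(y)^2)$.

(b) Suppose that two arguments $z\ge w$ are replaced by $y_1\ge y_2\ge1$. Then the old value of $U$ minus the new value is at least

$$c\theta\big(\ell(w)^2-\ell(y_1)^2\big)+c\big(\ell(w)^2-\ell(y_2)^2\big).$$

*Proof.* Part (a) holds because $M$ is nondecreasing in each argument.

For (b), let $M_0$ be the corresponding maximum for $\mu-1$ couples among the $r-2$ unchanged arguments. Coupling $z$ with $w$ shows that the old value of $M$ is at least $\ell(w)^2+M_0$.

We claim that the new value is at most $\ell(y_1)^2+M_0$. A family of $\mu$ couples misses at most one index, so one or two of its couples involve $y_1$ or $y_2$. If only one does, it contributes at most $\ell(y_1)^2$, and the others contribute at most $M_0$. If two do, let the partners of $y_1,y_2$ be $t\ge t'$, in some order. These two couples contribute at most $\ell(y_1)^2+\ell(t')^2$. The last term is the contribution of the couple formed by $t$ and $t'$, which proves the claim.

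Substituting the two estimates into $U$, and using $\ell(z)\ge\ell(w)$, gives (b). □

**Theorem 4.7.** Let $\beta$ be sufficiently large in terms of $r$, and let $n$ satisfy (4). Let $\Sigma$ be a system of rank $r$ whose equations have at most $n$ leaves each and have weights $w_1,\dots,w_r$. Then $N(\Sigma)\le\exp U(w_1,\dots,w_r)$.

*Proof.* We may delete the spare formula. The weights are integers in $[1,\kappa n]$, so $U$ takes finitely many values, and we use induction on $U$. Constants implied by $O(\cdot)$ in this proof depend on $r$ but not on $\beta$.

First make the equations thin by Lemma 4.5. Let $\{A,B\}$, with $|A|\ge|B|$, be an equation of largest weight $z$. Apply Lemma 4.4 to it, then apply Lemma 4.3, and delete the spare formula from each resulting system. We obtain

$$N(\Sigma)\le2\cdot9^{rJ}\Big(1+2\sum_pN(\Sigma_p)\Big).\tag{5}$$

Here $p=(a,b)$ ranges over the pairs in $B$ and in the other $r-1$ thin equations. Each $\Sigma_p$ has rank $r$, and its equations have at most $n$ leaves each. Let $\Delta_p$ be the potential of $\Sigma$ minus that of $\Sigma_p$. We show that

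$$\sum_pe^{-\Delta_p}\le e^{-\beta J+O(J)}.\tag{6}$$

We need two counts. A pair is determined by one leaf below each of its members, so an equation of weight $w$ has at most $w^2$ pairs. At most $w^2/t$ of them have $|a|\ge t$. Indeed, there are at most $w/t$ lowest nodes with at least $t$ leaves, and such a pair is determined by one of these nodes in $a$ together with a leaf of $b$.

*Case 1: $p$ lies in $B$.* The weight $z$ is replaced by

$$|a|+\kappa|b|\le z/\kappa+\varepsilon z\le2z/\kappa .$$

Lemma 4.6(a) gives $\Delta_p\ge c\,\ell(z)\ln(\kappa/2)\ge4\ell(z)$. There are at most $z^2$ such pairs, so together they contribute at most $e^{-\beta J}$ to (6).

In the remaining cases, $p$ lies in another equation, of weight $w\le z$. The new equation $\{a,b\}$ has weight at most $|a|+\varepsilon w$. The equation from which $a$ was deleted has weight at most $w-|a|$. Call these two weights $y_1\ge y_2$, in the appropriate order. They replace $z$ and $w$, and they satisfy

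$$y_1+y_2\le(1+\varepsilon)w .$$

Write $\ell=\ell(w)$.

*Case 2: $y_2<w/\kappa$.* We have $\ell(y_1)^2\le(\ell+\varepsilon)^2\le\ell^2+3\varepsilon\ell$, and $\ell^2-\ell(y_2)^2\ge\ell\ln\kappa$. Lemma 4.6(b) and (4) give

$$\Delta_p\ge(c\ln\kappa-3c\theta\varepsilon)\ell\ge3\ell .$$

Each equation has at most $w^2$ such pairs, and these contribute at most $e^{-\beta J}$.

*Case 3: $y_2\ge w/\kappa$.* Put $t_i=y_i/w\in[1/\kappa,2]$. Then $\ell^2-\ell(y_i)^2=-2\ell\ln t_i-\ln^2t_i$. Lemma 4.6(b) and (3) give

$$\Delta_p\ \ge\ -2c\ell\ln(t_1^\theta t_2)-O(1)\ \ge\ \ell-2c(1+\theta)\varepsilon\ell-O(1).$$

By (4), $\varepsilon\ell\le2\kappa J$, so $\Delta_p\ge\ln w+\beta J-O(J)$. Moreover $|a|\ge y_2-\varepsilon w\ge w/(2\kappa)$. Each equation therefore has at most $2\kappa w$ such pairs, and these contribute at most $e^{-\beta J+O(J)}$.

This proves (6). For large $\beta$ its right side is less than $1$. Every $\Delta_p$ is then positive, so the induction hypothesis applies to every $\Sigma_p$. In particular, the sum is empty at the least value of $U$, and no separate base case is needed. Since $U\ge c\beta^2J^2\ge\beta J$, inequalities (5) and (6) give

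$$N(\Sigma)\le2\cdot9^{rJ}\big(1+2e^{U-\beta J+O(J)}\big)\le e^{U-\beta J+O(J)}.$$

For large $\beta$ this is at most $e^U$. □

*Proof of the upper bound in Theorem 3.1.* The probability simplex has dimension $r+1$. It suffices to consider a cc-tree $T$ in $\mathbb R^{r+1}$ with at most $n$ leaves.

The functionals $(x,1)$, $x\in\mathbb R^r$, turn $T$ into a formula, and so do the functionals $(x,-1)$. By Fact 3 we may perturb the leaves so that, in both formulas, no gap form vanishes identically. Each vertex of $K(T)$ is the only maximizer for an open set of functionals. It is therefore the only maximizer of some $(x,\pm1)$ with $x$ in one of the sets $C_\pi$. The greedy coefficients of $\pi$ then produce this vertex. Hence $v(T)\le2N(\Sigma_0)$, where $\Sigma_0$ has no equations and has $T$ as its spare formula.

Apply Lemma 4.3 $r$ times. Every equation and spare formula that appears has at most $n$ leaves, so every system of rank below $r$ has at most $rn^2$ pairs. Theorem 4.7 yields

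$$\ln v(T)\le\ln2+r\ln(1+2rn^2)+cW\big(\beta J+\ln(\kappa n)\big)^2=\frac{\ln^2n}{2\ln\gamma}+O(\ln^{3/2}n).\qquad\square$$

## 5. SMALL AND LARGE SAMPLE SPACES

### 5.1. THREE STATES

With two states, $K(T)$ is a point or a segment. The next result shows that four states are necessary for superpolynomial growth.

**Theorem 5.1.** Every cc-tree $T$ in the plane satisfies $v(T)\le|T|^2$. Moreover, $v(n,3)=\Theta(n^2)$.

*Proof.* We prove the inequality by induction; it is clear for a leaf. Let the root have children $T_i$ with $v_i$ vertices. By Fact 3, we may translate the subtrees slightly so that no vertex of one $K(T_j)$ lies on the boundary of another $K(T_i)$.

Suppose that a unit vector $u$ has the same maximum over $K(T_i)$ and $K(T_j)$. Then $u$ is the outer normal of a supporting line of $K(T_i)$ through a vertex of $K(T_j)$. Each vertex accounts for at most two such vectors. By symmetry there are at most $2\min(v_i,v_j)$ of them.

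Mark these vectors on the unit circle. Also mark the at most $v_i$ vectors whose maximizer in $K(T_i)$ is not unique. By Facts 1 and 2, a single point of $K(T)$ is a maximizer throughout each remaining arc. Thus

$$v(T)\le\sum_iv_i+2\sum_{i<j}\sqrt{v_iv_j}=\Big(\sum_i\sqrt{v_i}\Big)^2\le|T|^2 .$$

For the lower bound, take a regular $m$-gon and its rotation by $\pi/m$ about its center. Their convex hull is a regular $2m$-gon $R$. Combine the two polygons with both intervals equal to $[1-\alpha,\alpha]$, where $\frac12<\alpha<1$. In a generic direction the maximizer is $\alpha y+(1-\alpha)y'$, where $y$ and $y'$ are the best and second best vertices of $R$. So the result is $R$ with all its corners cut off. For a suitable $\alpha$ it is a regular $4m$-gon.

Start with a small equilateral triangle centered in the simplex, and repeat this step $k$ times. We obtain $3\cdot4^k$ vertices from $O(2^k)$ nodes. All leaf points lie on one circle inside the simplex, so each can be replaced by a pcc-tree with four nodes. □

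### 5.2. MANY STATES

When every leaf can have its own state, the answer follows from the known bound for a single node [11,14,2]. Put

$$q(m)=m\binom{m-1}{\lfloor(m-1)/2\rfloor},\qquad \xi=q(17)^{1/17}=218790^{1/17}\approx2.0612 .$$

**Theorem 5.2.** For all $n$ and $d$,

$$v(n,d)\le\max\Big\{\prod_jq(m_j):\ m_j\in\{1,2,\dots\},\ \sum_jm_j=n-1\Big\}\le\xi^{n-1}.$$

If $d\ge n$, the first inequality is an equality and $v(n,d)=\Theta(\xi^n)$.

*Proof.* We recall why $Q(\vec\Lambda)$ has at most $q(m)$ vertices for $m$ children, counting orders as in [12]. Each vertex is the greedy vector of some order of all the children. Suppose that $j$ children precede the one at which the sum reaches $1$. Permuting these $j$ children, or the last $m-1-j$, does not change the vector. So each vertex comes from at least $j!(m-1-j)!\ge m!/q(m)$ orders.

The numbers of children of the internal nodes add up to at most $n-1$, and $q(1)=1$. Fact 2 now gives the first inequality.

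For equality, take a tree whose internal nodes have $m_j$ children, and put distinct states on its leaves. Give an only child the interval $[1,1]$. At a node with $m\ge2$ children, use the intervals $[t,2t]$, where $1/t=m+\lfloor(m-1)/2\rfloor+\frac12$. The vertices of $Q(\vec\Lambda)$ have $\lfloor(m-1)/2\rfloor$ coordinates equal to $2t$, one equal to $3t/2$, and the rest equal to $t$. There are $q(m)$ of them.

All coefficients are positive, and they can be recovered from a distribution $P\in K(T)$ as conditional probabilities. Different selections of vertices therefore give different distributions. If $P=(P'+P'')/2$ with $P',P''\in K(T)$, then at every node the coefficients of $P$ are a strict convex combination of those of $P'$ and $P''$. When $P$ comes from a selection of vertices, this forces $P'=P''=P$. So every selection gives a vertex of $K(T)$.

Finally,

$$\frac{q(2k+1)}{q(2k-1)}=4+\frac2k,\qquad q(2k)=2q(2k-1),\qquad 4+\frac29<\xi^2=4.2485\ldots<4+\frac28 .$$

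Thus $q(m)/\xi^m$ is largest at $m=17$, where it equals $1$. This proves the second inequality. Taking parts equal to $17$, together with at most sixteen parts equal to $1$, gives the order $\xi^n$. □

## 6. VERTEX LISTING AND EVIDENTIAL UPDATING

Ha et al. [8, Section 7] propose keeping both a pcc-tree and a vertex list, and ask for efficient ways to pass between them. Over a fixed sample space, our bounds settle the cost of passing from the tree to the list, up to a polynomial.

**Corollary 6.1.** For fixed $d\ge4$, listing the vertices of a pcc-tree with $n$ nodes takes $n^{\Theta(\log n)}$ arithmetic operations in the worst case. For $d=3$, polynomially many operations suffice.

*Proof.* The lower bound is the length of the output. For the upper bound we use a standard probing method; compare [5]. Greedy evaluation with lexicographic tie-breaking finds a vertex that maximizes a given functional, using polynomially many operations in $n$.

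Keep a nonempty list $V$ of vertices, compute linear inequalities describing $\operatorname{conv}(V)$, and test each of them on $K(T)$ in this way. Either all hold and the list is complete, or we find a new vertex. In fixed dimension the total cost is polynomial in $n$ and $v(T)$. Now apply Theorems 3.1 and 5.1. □

For a set $E$ of states, let $E(P)$ be the distribution $P$ conditioned on $E$, and let $E(K)=\{E(P):P\in K,\ P(E)>0\}$. The contrast between three and four states shows that a single update can be expensive even when no vertex list is formed.

**Theorem 6.2.** For every large $n$ there are a pcc-tree $T'$ over four states with at most $n$ nodes, and a set $E$ of three states, such that every pcc-tree representing $E(K(T'))$ has at least $n^{(1/4-o(1))\log_2n}$ nodes.

*Proof.* Run the construction of Section 3 with $r=2$. At each use of Lemma 3.4, choose $\alpha_1\ne\alpha_2$, and exchange the two trees if necessary so that $\alpha_1>\alpha_2$. Take $\sigma<(\alpha_1-\alpha_2)/2$. The new thresholds are at least $\alpha_1$, while both coordinates of every point of $G'$ are less than $\alpha_1$. By induction, all coordinates of points of the current set $G$ lie below all thresholds used so far.

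Let $T$ be the final tree. The proof of Lemma 3.3 gives a point $(o_1,o_2)\in G$ with $L=n^{(1/2-o(1))\log_2n}$ preimages. Near these, $f_T$ coincides with $L$ different affine functions, because the function $\langle P,u(\cdot)\rangle$ determines the distribution $P$. At each preimage, $f_T$ has the value $\tau=(o_1+o_2)/2$.

Subtract $\tau$ from every threshold. The thresholds remain in $(0,1)$, so we obtain a pcc-tree $T'$, and

$$f_{T'}(x_1-\tau,\ x_2-\tau)=f_T(x)-\tau .$$

Let $u_1,\dots,u_L$ be the utility vectors of the shifted preimages. A maximizer of $u_i$ in $K(T')$ must define the affine function with which $f_{T'}$ locally coincides. So each $u_i$ has a unique maximizer $P_i$, the $P_i$ are distinct, and $\langle P_i,u_i\rangle=0$.

Take $E=\{s_1,s_2,s_4\}$. Every $P\in K(T')$ has $P(E)>0$, since a path of branches with interval $[\frac12,\frac12]$ leads from the root to $s_1$ or $s_2$. As $u_i$ vanishes on $s_3$,

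$$\langle E(P),u_i\rangle=\langle P,u_i\rangle/P(E).$$

This is zero for $P=P_i$ and negative for every other $P\in K(T')$. Hence the points $E(P_i)$ are $L$ distinct vertices of $E(K(T'))$.

In any pcc-tree for this set, the leaves labelled $s_3$ always receive probability zero, so they can be relabelled $s_1$. Theorem 5.1 then shows that the tree has at least $\sqrt L$ leaves. □

Two questions remain open. The first is the second-order term in Theorem 3.1. The second is the behavior of $v(n,d)$ when $d$ grows with $n$ but stays well below it.

## References

[1] P. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* PhD thesis, University of Michigan, 1983.

[2] L. de Campos, J. Huete, and S. Moral. Probability intervals: A tool for uncertain reasoning. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2(2):167–196, 1994.

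[3] G. de Cooman and F. Hermans. Imprecise probability trees: Bridging two theories of imprecise probability. *Artificial Intelligence*, 172(11):1400–1427, 2008.

[4] K. Etessami, M. Kwiatkowska, M. Vardi, and M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4(4), 2008.

[5] V. Forejt, M. Kwiatkowska, and D. Parker. Pareto curves for probabilistic model checking. In *Automated Technology for Verification and Analysis*, 2012.

[6] P. Gritzmann and B. Sturmfels. Minkowski addition of polytopes: Computational complexity and applications to Gröbner bases. *SIAM Journal on Discrete Mathematics*, 6(2):246–269, 1993.

[7] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization.* PhD thesis, University of California, Berkeley, 1980.

[8] V. Ha, A. Doan, V. Vu, and P. Haddawy. Geometric foundations for interval-based probabilities. *Annals of Mathematics and Artificial Intelligence*, 24:1–21, 1998.

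[9] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *Israel Journal of Mathematics*, 256(1):311–343, 2023.

[10] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In *Advances in Neural Information Processing Systems 27*, 2014.

[11] P. O'Neil. Hyperplane cuts of an $n$-cube. *Discrete Mathematics*, 1(2):193–195, 1971.

[12] D. Škulj. Normal cones corresponding to credal sets of lower probabilities. arXiv:2201.10161, 2022.

[13] M. Telgarsky. Benefits of depth in neural networks. In *Proceedings of the 29th Conference on Learning Theory*, 2016.

[14] B. Tessem. Interval probability propagation. *International Journal of Approximate Reasoning*, 7:95–120, 1992.

[15] A. Wallner. Maximal number of vertices of polytopes defined by F-probabilities. In *Proceedings of the Fourth International Symposium on Imprecise Probabilities and Their Applications*, 2005.
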